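# Four Neurons Are Necessary and Sufficient for Turing Completeness of Bounded-Precision RNNs with Growing Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung and Siegelmann proved that a bounded-precision recurrent neural network (RNN) with two growing memory modules can simulate any Turing Machine. For a machine with $m$ state–symbol pairs their network has more than $m$ neurons, and their universal network has 54. We prove that, in the same model, four neurons suffice for every one-tape Turing Machine. The cost is $O(m\log m)$ bits of precision and, for a fixed tape alphabet, $O(m\log m)$ steps per transition. Neither depends on the input or on the length of the tape. It follows that one fixed four-neuron RNN of fixed precision simulates every one-tape Turing Machine in linear time. In this model, where each module has two control neurons of its own, three neurons do not suffice. For a fixed number of neurons and injective symbol-by-symbol encodings of bounded block length, our precision is optimal up to a constant factor and our slowdown up to a logarithmic factor. A second construction, with slowdown exponential in a power of $m$, shows that four remains the minimum under two other readings of the module's operations.

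## 1 Introduction

A neural network that runs arbitrary algorithms needs unbounded memory and a finite control that operates on it. In the construction of Siegelmann and Sontag [2], the memory lies in the digits of neurons of unbounded precision. Chung and Siegelmann [1] moved it into two *growing memory modules*, which are stacks of bounded-precision values, each operated by a push neuron and a pop neuron. Their main theorem simulates a Turing Machine with states $Q$ and tape symbols $\Gamma$ by an RNN with $|Q||\Gamma|+2|\Gamma|+\lceil\log_2|Q|\rceil+19$ neurons. They deduce that a 54-neuron RNN simulates $T$ steps of any Turing Machine in $O(T^6)$ steps. We show that the four neurons that operate the modules can carry out the entire simulation.

The idea is to replace the neurons that represent the transition table by arithmetic. Each instruction is assigned a prime, and the table is stored in a few constants through their remainders modulo these primes. One pop neuron performs binary long division, while the other supplies the divisor from the top of its stack. The constants are chosen so that no intermediate remainder changes a stack, whereas the final remainder triggers exactly the required operation.

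Smaller universal networks than that of [1] are known in other models. With unbounded precision, Indyk [3] used 25 neurons, Siegelmann and Margenstern [4] used nine higher-order neurons, and Šíma [5] used three analog neurons together with a network of binary ones. With bounded precision, the closest result is that of Stogin, Mali and Giles [6]. They report universality with seven neurons in an architecture with higher-order connections and vector-valued differentiable stacks. Zubić et al. [7] control a tape by a finite-precision selective state-space model of dimension $O(|Q||\Gamma|)$. Our network is first-order, its stack entries are scalars, and its count includes the neurons that operate the memory.

Several of our tools are classical. Storing a table as remainders goes back to Gödel [8], and extracting data from the digits of a weight appears in [2, 9]. Our counting lower bounds use the method of Goldberg and Jerrum [10]. The new part is a way to perform the lookup, the choice of operation and all data movement with only four affine functions.

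Our network does not retain the two digits of precision and the three steps per transition of [1]. Both become constants that depend on the machine. We prove that this dependence is unavoidable when the number of neurons is fixed and the tape is encoded injectively, symbol by symbol, in blocks of bounded length.

Section 2 gives the definitions. Section 3 presents the four-neuron simulation, the universal network, and the extension to other readings of the module. Section 4 gives lower bounds on neurons, precision and time. Section 5 concludes, and the appendices contain the full proofs.

## 2 Background and Notation

We consider deterministic one-tape Turing Machines $\mathcal M$ with states $Q$, tape alphabet $\Gamma$ and blank $\sharp$, where $|\Gamma|\ge2$. We write $m=|Q||\Gamma|$. An *instantaneous description* is a triple $X=(q,\omega_L,\omega_R)\in\mathcal X=Q\times\Gamma^*\times\Gamma^*$. The string $\omega_L$ begins at the scanned cell and runs leftwards, and $\omega_R$ begins at the next cell and runs rightwards. An empty string supplies a blank whenever a symbol is needed from it. One transition is denoted by $\mathcal P_{\mathcal M}:\mathcal X\to\mathcal X$.

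An $n$-neuron RNN updates all its neurons simultaneously by

$$\mathbf x\leftarrow\sigma(W\mathbf x+\mathbf b),\qquad \sigma(v)=\min(1,\max(0,v)).$$

We use the memory of [1, Definition 1], with its operations performed in the order listed there.

**Definition 1.** *A growing memory module is a stack of non-zero values together with two neurons of the RNN, a push neuron $u$ and a pop neuron $o$. Different modules have different neurons. After each update of the RNN:*

1. *if $u>0$, its value is pushed and $u$ is reset to $0$;*
2. *then, if $o=0$, the top entry is discarded and $o$ receives the entry uncovered, or a default value if there is none.*

A *step* is an update followed by these operations. If both operations occur in one step, the stack is unchanged and $o$ receives its top entry. We call this a *peek*. Our constructions never use the default value.

A *configuration* consists of the neuron values and the stack contents. A trajectory has *precision $p$* if all values occurring in its neurons and stacks are multiples of $2^{-p}$. This implies precision $p$ in the sense of [1] in every base $b\ge2$. No rounding takes place.

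**Definition 2.** *An RNN with two modules simulates $\mathcal M$ with precision $p$ and delay $d$ if there is a decoder $\pi$, mapping a set $\mathcal C$ of configurations onto $\mathcal X$, with the following property. The trajectory from each $c\in\mathcal C$ has precision $p$, it returns to $\mathcal C$ within $d$ steps, and its first return $c'$ satisfies*

$$\pi(c')=\mathcal P_{\mathcal M}(\pi(c)).$$

*The simulation is $k$-local if $\pi=\rho^{-1}$ for an injective encoding $\rho$ of the following form. The neuron values in $\rho(q,\omega_L,\omega_R)$ depend only on $q$, and stack $j\in\{L,R\}$ reads, from the top,*

$$h_j(q)\,h_j(\omega_{j,1})\cdots h_j(\omega_{j,|\omega_j|})\,h_j(\bot).$$

*Here $\bot$ is an end marker, and each $h_j(\cdot)$ is a string of at most $k$ values.*

Finally, an RNN with modules is *Turing-complete with bounded precision* if there are

- a finite set $V$ of values,
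- a computable map from pairs (machine, input) to configurations whose trajectories take values only in $V$, and
- a set of halting signals, each prescribing the neuron values and the top stack entries,

such that the machine halts exactly when the trajectory shows a halting signal. This definition places no restriction on time.

## 3 Turing Completeness of Four-Neuron RNNs with Growing Memory

We first convert the tape to bits. A *stack program* has a finite state set $Z$ and two stacks of bits. In one *move* it reads its state and the two top bits, changes state, and on each stack pushes one bit, pops one bit, or does nothing.

Give the elements of $\Gamma\cup\{\bot\}$ distinct binary codes of length $\lceil\log_2(|\Gamma|+1)\rceil$. Represent $(q,\omega_L,\omega_R)$ by the state $q$ and two stacks, where stack $j$ holds, from the top, the codes of $\omega_j\bot$ followed by $00$.

**Lemma 1.** *There is a stack program with $Z\supseteq Q$ and $|Z|=O(m)$ that takes the representation of each $X$ to that of $\mathcal P_{\mathcal M}(X)$ in at least one and at most $O(\log|\Gamma|)$ moves. No intermediate state lies in $Q$, and each stack always holds at least two bits.*

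*Proof.* To take a symbol from a stack, pop one code. If it is the code of $\bot$, push it back and use a blank. The program takes a symbol from the left stack and applies the transition rule. For a left move, it pushes the written symbol on the right stack. For a right move, it pushes the written symbol on the left stack, takes a symbol from the right stack, and pushes that on the left stack. At any time it remembers one state of $\mathcal M$, one partly read or partly written code, and $O(1)$ flags. ∎

The encoding $\rho$ copies this representation into the modules. Each module uses two fixed values for the two bits. One further value $v_q$, which identifies the state, lies on top of the right stack. The neurons are set to

$$(u_L,o_L,u_R,o_R)=(0,1,0,v_q).$$

The transition table lies in the weights and biases, and is read by repeated doubling modulo a prime.

*Example.* The number $59$ stores the entries $4$ and $7$ as its remainders modulo $11$ and $13$. Starting from $59/8$, doubling modulo $11$ gives $3.75,\ 7.5,\ 4$. Doubling modulo $13$ gives $1.75,\ 3.5,\ 7$. Each step has the form $x\leftarrow2x-y$, where $y$ is either $0$ or the prime.

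**Theorem 1.** *Every one-tape Turing Machine $\mathcal M$ is simulated by a four-neuron RNN with two growing memory modules, with precision $O(m\log m)$ and delay $d=O(m\log m\,\log|\Gamma|)$. The simulation is $O(\log|\Gamma|)$-local, and the weights and biases are rational numbers of $O(m\log m)$ bits.*

*Proof.* We outline the argument, which is given in full in Appendix A. The right pop neuron holds the running remainder $x$. The left pop neuron either saturates, which gives $y=0$, or peeks, which gives the prime on top of the left stack. The thresholds of the left push and pop neurons almost coincide, so the left stack changes only when the remainder falls in a narrow window. A counting argument provides constants for which every division first enters this window at its last step. The position and parity of the final remainder then select one of five stack commands. A bounded number of commands performs one move of the stack program. ∎

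Iterating the theorem gives the input–output behaviour.

**Corollary 1.1.** *If $\mathcal M$, started from $X$, halts in the description $Y$ after $T$ transitions, then the RNN started from $\rho(X)$ reaches $\rho(Y)$ within $dT$ steps, and this is the first encoded halting description it reaches. If $\mathcal M$ does not halt, the RNN reaches none.*

**Corollary 1.2.** *There is a single four-neuron RNN with two growing memory modules that is Turing-complete with bounded precision. It simulates $T$ transitions of any one-tape Turing Machine in $O(T)$ steps. The constant in $O(T)$ depends on the simulated machine, while the weights and the precision do not.*

*Proof.* Apply Theorem 1 to the standard universal machine that carries its program along the tape. This machine stores the simulated tape in blocks, with the transition table and current state inserted beside the scanned block. For each transition it consults the table, rewrites the state and one block, and moves one block across the table. The time for this depends only on the simulated machine. The halting signal is a value $v_q$, for a final state $q$, on top of the right stack (see the end of Appendix A). ∎

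The improvement from $O(T^6)$ to $O(T)$ comes from the choice of universal machine. In [1] that machine must be small, because its size determines the number of neurons. Theorem 1 removes this constraint.

### 3.1 Relationship with Other Conventions for the Memory Module

Theorem 1 uses peeks, and it uses the fact that a push leaves $o$ unchanged. Both follow from Definition 1, which we call the *standard* convention. The description of the module by pointers in [1] suggests two other readings.

- *Refresh:* a push also copies the pushed value into $o$.
- *Pointer:* $o$ is the top cell itself, so every update overwrites that cell. A push creates a cell above it and moves $o$ there. A pop discards the cell and moves $o$ to the cell below.

A second construction covers all three conventions, at the cost of a larger delay.

**Theorem 2.** *Under each of the three conventions, every one-tape Turing Machine is simulated, with precision $m^{O(1)}$ and delay $2^{m^{O(1)}}$, by a four-neuron RNN of the form*

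$$
\begin{aligned}
o_L&\leftarrow\sigma(o_L-o_R+b_L), & u_L&\leftarrow\sigma\big(o_L-o_R+b_L-\Lambda(1-o_R)\big),\\
o_R&\leftarrow\sigma(4o_L-3o_R+b_R), & u_R&\leftarrow\sigma\big(4o_L-3o_R+b_R-\Lambda(1-o_R)\big),
\end{aligned}\tag{1}
$$

*with rational $b_L,b_R,\Lambda$. No module is pushed and popped in the same step. The decoder, which is not injective, reads the state from the neurons and one bit from each stored entry.*

*Proof.* The pair $(o_L,o_R)$ oscillates with an amplitude that changes at a constant speed, and the speed encodes the current instruction. The position at which the oscillation reaches the boundary of the unit square is determined by a remainder modulo this speed. The Chinese remainder theorem lets us prescribe all these positions, and each position selects a stack operation. Appendix B gives the details. ∎

## 4 Lower Bounds for Bounded-Precision RNNs with Growing Memory

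We now ask how far the three resources in Theorem 1 can be reduced. The following bounds allow arbitrary real weights.

**Theorem 3.**

*(a) Under each of the three conventions, no RNN with growing memory modules and at most three neurons is Turing-complete with bounded precision.*

*(b) Fix $n$ and $k$. Suppose that every Turing Machine with $\Gamma=\{0,1,\sharp\}$ and $|Q||\Gamma|\le m$ has a $k$-local simulation, with precision $p$ and delay $d$, by an $n$-neuron RNN with two standard modules. Then $p=\Omega(m\log m)$ and $d=\Omega(m)$.*

The proof is in Appendix C. Part (a) holds because three neurons can operate only one module. Part (b) compares the number of machines with the number of behaviours of a network. Thus, among local simulations with fixed $n$ and $k$, Theorem 1 has the optimal order of precision, and its delay is within a factor $O(\log m)$ of optimal.

Combining part (a) with Theorem 2 for a universal machine, we obtain:

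**Corollary 3.1.** *Under each of the three conventions, the least number of neurons in an RNN with growing memory modules that is Turing-complete with bounded precision is exactly four.*

## 5 Discussion and Conclusion

In the growing memory model, the finite control of a Turing Machine needs no neurons beyond those that operate the memory. This lowers the size of a universal network from 54 neurons to the minimum of four. The transition table is paid for in precision and delay, and Theorem 3 shows that for local encodings this cost is close to necessary.

Our networks rely on exact arithmetic, and we make no claim about noise or training. The precision of the universal network is an absolute constant, but a large one. Three questions remain open: the logarithmic gap in the delay, whether Theorem 2 holds with polynomial delay, and the least number of neurons when each has only a few bits.

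## References

[1] S. Chung and H. Siegelmann. Turing completeness of bounded-precision recurrent neural networks. *NeurIPS*, 2021.

[2] H. Siegelmann and E. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences* 50, 1995.

[3] P. Indyk. Optimal simulation of automata by neural nets. *STACS*, 1995.

[4] H. Siegelmann and M. Margenstern. Nine switch-affine neurons suffice for Turing universality. *Neural Networks* 12, 1999.

[5] J. Šíma. Three analog neurons are Turing universal. *Theory and Practice of Natural Computing*, 2018.

[6] J. Stogin, A. Mali and C. L. Giles. A provably stable neural network Turing Machine. arXiv:2006.03651.

[7] N. Zubić, Q. Li, Y. Wang and D. Scaramuzza. When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155, 2026.

[8] K. Gödel. Über formal unentscheidbare Sätze der Principia Mathematica und verwandter Systeme I. *Monatshefte für Mathematik und Physik* 38, 1931.

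[9] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.

[10] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[11] A. E. Ingham. On the difference between consecutive primes. *Quarterly Journal of Mathematics* 8, 1937.

[12] J. Hopcroft and J. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[13] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 1968.

[14] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences* 316, 1993.

## A Proof of Theorem 1

We first prove the lemma that keeps a division away from the window. Write $|v|_s$ for the distance from a real number $v$ to $s\mathbb Z$.

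**Lemma 2.** *Let $s_1,\dots,s_N\in[S/2,S]$ be divisors of an odd positive integer $P$, with repetitions allowed. Let $\Delta\ge16$ and let the integer $B$ satisfy $2^B\ge P^2$ and $S>400NB\Delta$. Put $\mathbb D=2^{1-B}\mathbb Z$. Let $d_i\in\mathbb D$, and let $r_i\in[s_i/4,3s_i/4]$ be integers. Let $I$ be a closed interval of length $\Delta/4$ such that*

$$\Delta/2\le|w+d_i|_{s_i}\le2\Delta\qquad\text{for all }w\in I\text{ and all }i.$$

*If the congruences $2^B(w+d_i)\equiv r_i\pmod{s_i}$ have a common solution in $\mathbb D$, then they have one in $I\cap\mathbb D$ for which*

$$|2^t(w+d_i)|_{s_i}\ge\Delta\qquad(1\le i\le N,\ 1\le t\le B).\tag{2}$$

*Proof.* The solutions contain an arithmetic progression of difference $2^{1-B}P$. Let $h_0$ be the largest integer with $\lambda:=2^{h_0+1-B}P\le\Delta/4$. Then $\lambda>\Delta/8$, and hence $2^{h_0}>P$. Choose $w$ uniformly among $2^{h_0}$ consecutive terms of the progression that lie in $I$.

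Fix $i$ and $t$, and put

$$\varepsilon=\Delta/s_i,\qquad h=B-1-t,\qquad v=2^t(w+d_i)/s_i.$$

The values of $v$ form a progression of difference $\delta=2^{-h}P/s_i$. We bound the probability of *failure*, meaning $|v|_1<\varepsilon$.

*Case $h\le h_0$.* Since $2^{h+1}v\equiv r_i/s_i\pmod1$, we have $|v|_1\ge2^{-h-3}$. Failure is therefore impossible unless $2^{-h}<8\varepsilon$, which forces $h\ge1$. In that case, as $P/s_i$ is odd, $v$ modulo $1$ is uniform on $2^h$ equally spaced points. Failure has probability at most $2\varepsilon+2^{-h}<10\varepsilon$.

*Case $h>h_0$.* Here $\delta<1/s_i\le\varepsilon$. If $2^t\varepsilon\le1/4$, the hypothesis on $I$ gives $|v|_1=2^t|w+d_i|_{s_i}/s_i\ge\varepsilon$, so failure is impossible. Otherwise $\mu:=2^{h_0}\delta=2^t\lambda/s_i>1/32$. The progression comes within $\varepsilon$ of at most $\mu+2$ integers, with at most $3\varepsilon/\delta$ terms near each. Failure has probability at most $3\varepsilon(\mu+2)/\mu\le195\varepsilon$.

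Since $\varepsilon\le2\Delta/S$, the sum over $i$ and $t$ is at most $390NB\Delta/S<1$. ∎

We now rewrite the stack program of Lemma 1 in terms of five commands (parts 1–3), and then implement the commands by the RNN (parts 4–7).

*1. Frames and letters.* Let $\ell=\lceil c_0\log m\rceil$ for a sufficiently large absolute constant $c_0$, and put

$$S=8^\ell,\qquad J=4^\ell,\qquad\theta=S/2-68J.$$

Ingham [11] proved that, for fixed $\vartheta\in(5/8,1)$, the number of primes in $(x,x+x^\vartheta]$ is asymptotic to $x^\vartheta/\ln x$. Taking $\vartheta=2/3$, the interval $(S-J,S)$ contains $\Omega(J/\ell)$ primes in one class $e_0\in\{1,3\}$ modulo $4$. Some difference $\kappa$, with $0<\kappa<J$, occurs between $\Omega(J/\ell^2)$ pairs of these primes. Each prime lies in at most two such pairs, so $\Omega(J/\ell^2)$ of the pairs are disjoint.

A *frame* is an even integer $f\in[-J,-2]$ such that

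$$s_f=S-J-1-f$$

is a prime congruent to $e_0$ modulo $4$. We will use $O(m)$ frames, so enough disjoint pairs of frames $(f,f+\kappa)$ are available.

A *letter* is an integer $a\in[-2J,2J]$. For each letter put

$$\xi_a=48J+e_0+4a\in[40J,57J].$$

The left stack will hold frames, and the right stack will hold letters.

*2. Commands.* The computation proceeds in *rounds*. In each round the top frame $f$ issues a command. If $f$ was pushed in the preceding round, it issues its *first command*. Otherwise it issues its *response* to the top letter. Commands are numbered as follows.

| Command | Effect | Number $c$ |
|---|---|---|
| $\mathrm{pushL}(g)$ | push the frame $g$ | $g$ |
| $\mathrm{popR}$ | pop a letter | $0$ |
| $\mathrm{popLR}$ | pop a frame and a letter | any odd $c\in[1,3J]$ |
| $\mathrm{popL}$ | pop a frame | $20J+1$ |
| $\mathrm{pushR}(a)$ | push the letter $a$ | $(s_f-S+136J-\xi_a)/2$ |

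The last number lies in $[39J,48J]$. It is even because $s_f\equiv\xi_a\pmod4$.

*3. The program.* Let $K=J+1$ and $K'=J+3$. We use two kinds of frames, and specify only the responses that occur.

A *reader* has first command $\mathrm{popR}$ and an even *base* in $[-J,J]$. Its response to a letter $a$ has number $\mathrm{base}+a$. In particular, every reader responds to $K$ and to $K'$ by $\mathrm{popLR}$.

A *writer* for a word $a_1\cdots a_k$, in which $K'$ occurs exactly once and as the last letter, consists of frames $V_1,\dots,V_k$. The first command of $V_i$ is $\mathrm{pushR}(a_i)$. For $i<k$, its response to $a_i$ is $\mathrm{pushL}(V_{i+1})$. Every $V_i$ responds to $K'$ by $\mathrm{popL}$. Thus, once $V_1$ is pushed, the letters $a_1,\dots,a_k$ are pushed in order and all the $V_i$ are then removed.

For $r\in Z$ and bits $\gamma,\beta,\beta'$, choose distinct frames $D_0$, $D_1$ and

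$$F_{r\gamma}=F_{r0}+\gamma\kappa,\qquad G_{r\gamma\beta}=G_{r\gamma0}+\beta\kappa,\qquad H_{r\gamma\beta\beta'}=H_{r\gamma\beta0}+\beta'\kappa.$$

The frames $D_\gamma$, $F_{r\gamma}$ and $G_{r\gamma\beta}$ are readers, with bases $\gamma\kappa$, $G_{r\gamma0}$ and $H_{r\gamma\beta0}$ respectively.

At a *checkpoint*, each bit $\gamma$ of the program's left stack is represented by the frame $D_\gamma$, and each bit $\beta$ of its right stack by the letter $\beta\kappa$. The *state letter* $F_{r0}$ of the current state $r$ lies on top of the right stack, and a response round is about to begin.

Suppose that in state $r$, with top bits $\gamma$ on the left and $\beta$ on the right, the program moves to state $r'$. Let $H_{r\gamma\beta\beta'}$ be the first frame of a writer, whose other frames are new, for the word

$$v\;F_{r'0}\;e\;K\;K'.\tag{3}$$

Here $v$ consists of the zero, one or two bit letters that replace $\beta$. The word $e$ is empty if the left stack is unchanged. It is $K$ if the left stack is popped, and it is the single letter $D_{\gamma'}-\gamma\kappa$ if $\gamma'$ is pushed there.

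Let $\beta'$ be the bit under $\beta$. From the checkpoint, the following happens.

1. $D_\gamma$ responds to $F_{r0}$ by pushing $F_{r\gamma}$, which pops the state letter.
2. $F_{r\gamma}$ responds to $\beta\kappa$ by pushing $G_{r\gamma\beta}$, which pops that letter.
3. $G_{r\gamma\beta}$ responds to $\beta'\kappa$ by pushing $H_{r\gamma\beta\beta'}$. The writer pushes (3) and removes itself.
4. The letters $K'$ and $K$ are removed together with $G_{r\gamma\beta}$ and $F_{r\gamma}$.
5. If $e=K$, it is removed together with $D_\gamma$. If $e=D_{\gamma'}-\gamma\kappa$, then $D_\gamma$ responds by pushing $D_{\gamma'}$, which pops $e$.

The result is the next checkpoint. One move therefore takes $O(1)$ rounds, and no stack is ever emptied. Altogether there are $n_0=O(m)$ frames and $O(m)$ specified responses.

*4. The constants.* For each frame $f$ there are integers $A_f,C_f$ such that, whenever $f$ responds to $a$ with number $c$,

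$$\theta+c\equiv A_f\xi_a+C_f\pmod{s_f}.$$

For a reader, this holds because $a=(\xi_a-48J-e_0)/4$ and $4$ is invertible modulo $s_f$. A writer frame has at most two responses, and their values $\xi_a$ are distinct modulo the prime $s_f$, so we can interpolate.

Put $P=\prod_f s_f$, $B=6\ell n_0$, $\mathbb D=2^{1-B}\mathbb Z$ and $\Delta=512J$. Then $2^B=S^{2n_0}\ge P^2$. Since $S/J=2^\ell$ and $c_0$ is large, we also have $S>400NB\Delta$, where $N=O(m)$ bounds the numbers of frames and of responses.

By the Chinese remainder theorem, choose $\alpha\in\mathbb D\cap[8,9]$ with $2^B\alpha\equiv A_f\pmod{s_f}$ for all $f$. Next apply Lemma 2 twice, to obtain

$$w_0\in\mathbb D\cap[S-512J,S-384J],\qquad w_1\in\mathbb D\cap[0,128J]$$

such that

$$
\begin{aligned}
2^Bw_0&\equiv\theta+c\pmod{s_f}&&\text{if the first command of $f$ has number }c,\\
2^B(w_1+\alpha\xi_a)&\equiv\theta+c\pmod{s_f}&&\text{if $f$ responds to $a$ with number }c,
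\end{aligned}\tag{4}
$$

and such that (2) holds for each of these starting values and its modulus.

The hypotheses of the lemma are satisfied. Both systems are solvable by the Chinese remainder theorem, the second because it reduces to $2^Bw_1\equiv C_f$. Every $\theta+c$ lies in $[s_f/4,3s_f/4]$. Finally, throughout the two intervals, $s_f-w_0\in[383J,512J]$ and $w_1+\alpha\xi_a\in[320J,641J]$.

*5. Update rules.* Choose a multiple $\eta$ of $S^{-2}$ with

$$w_0+128J-1<1/\eta\le w_0+128J.$$

This is possible because the admissible interval for $\eta$ is longer than $S^{-2}$. Put $\iota(v)=1-\eta(w_0-v)$. For an integer $v$, we have $\iota(v)\le0$ exactly when $v\le-128J$.

Define affine functions $x,y,z$ of the pop neurons by

$$o_R=\iota(x),\qquad y=S(1-o_L),\qquad z=2x-y.$$

The RNN is

$$
\begin{aligned}
o_L&\leftarrow\sigma\big(2^B(\theta-z)\big),&\qquad u_L&\leftarrow\sigma\Big(\frac{z-\theta+J+1-64Jy/S}{S}\Big),\\
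o_R&\leftarrow\sigma(\iota(z)),& u_R&\leftarrow\sigma\big(\iota(w_1-\alpha x)\big).
\end{aligned}\tag{5}
$$

A frame $f$ is stored as $(f+J+1)/S$, so loading it into $o_L$ gives $y=s_f$. A letter $a$ is stored as $\iota(w_1+\alpha\xi_a)\in(0,1)$. For $z\in\mathbb D$, the rules give the following facts.

- **(F1)** The update sets $o_L=1$ if $z<\theta$, and $o_L=0$ otherwise.
- **(F2)** If $z\le\theta-2J$, the left stack is untouched and $y$ becomes $0$. If $z\ge\theta+64J$, the left module peeks.
- **(F3)** If $x\ge256J$, the update sets $u_R=0$. If $x<0$, it sets $u_R>0$.

*6. One round.* Let $f$ be the top frame, $s=s_f$, and $a$ the top letter. A first-command round starts with $(x,y)=(w_0,s)$. A response round starts with $(x,y)=(w_1+\alpha\xi_a,0)$. We claim that within $B+3$ steps the RNN performs the command and reaches the start of the next round.

*Division.* Let $x_0$ be the starting value of $x$, and let $x_t\in[0,s)$ be $2^tx_0$ modulo $s$. We show by induction that after $t<B$ steps the stacks are unchanged, $x=x_t$, and

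$$y=s\ \text{ if }x_t>s/2,\qquad y=0\ \text{ if }x_t<s/2.$$

This holds for $t=0$. If it holds for $t-1$, then $z=x_t$ in step $t$, and $u_R=0$ by (F3). By (2), $\Delta\le x_t\le s-\Delta<w_0$, so $o_R$ neither vanishes nor saturates. By (2) at time $t+1$, we have $|x_t-s/2|\ge256J$. Now (F2) gives the required value of $y$.

In step $B$, equation (4) gives $z=x_B=\theta+c$, where $c$ is the number of the command. The right stack is untouched and $x$ becomes $\theta+c$. Since $x_{B-1}$ is an integer, $s$ is odd and $\theta$ is even, the value of $y$ entering this step is $0$ for even $c$ and $s$ for odd $c$.

*Case $c<0$.* The command is $\mathrm{pushL}(g)$, with $g=c$ even. Step $B$ sets $o_L=1$ and $u_L=(g+J+1)/S$, so it pushes $g$. In the next step, $z=2(\theta+g)\ge S-138J>w_0$. Hence $o_R$ saturates, $u_R=0$, and the left module peeks. This gives $(x,y)=(w_0,s_g)$, as required.

*Case $c\ge0$.* Step $B$ sets $o_L=0$. If $c$ is even, then $u_L>0$ and the left module peeks. If $c$ is odd, then $c\le20J+1$ and $64Js/S>32J$, so $u_L=0$ and a frame is popped. In both cases $y$ becomes the prime $s'$ of the resulting top frame. In step $B+1$ we therefore have $u_R=0$ and $z=-\xi$, where

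$$\xi=136J-2c-(S-s')$$

is a positive integer. For the rest of the round $z$ is negative, so by (F2) the left stack is untouched and each step sets $y=0$. There are three subcases.

- For $\mathrm{popR}$ and $\mathrm{popLR}$, we have $\xi>129J$. Step $B+1$ pops a letter.
- For $\mathrm{popL}$, we have $94J<\xi<96J$. Step $B+1$ sets $x=-\xi$. Step $B+2$ has $u_R>0$ and $z=-2\xi<-128J$, so the right module peeks.
- For $\mathrm{pushR}(a')$, we have $s'=s$ and $\xi=\xi_{a'}$. Step $B+1$ sets $x=-\xi$. Step $B+2$ pushes $\iota(w_1+\alpha\xi_{a'})$ and sets $x=-2\xi>-128J$. Step $B+3$ has $u_R>0$ and $z=-4\xi<-128J$, so the right module peeks.

In each subcase $o_R$ finally holds the top letter and $y=0$. This is the start of a response round, which proves the claim.

*7. Conclusion.* Let $\rho(X)$ be the checkpoint for the representation of $X$. It is injective and $O(\log|\Gamma|)$-local. By Lemma 1, the RNN passes from $\rho(X)$ to $\rho(\mathcal P_{\mathcal M}(X))$ in $O(B\log|\Gamma|)$ steps, and $B=O(m\log m)$.

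This is the first return to $\rho(\mathcal X)$. The intermediate states of the stack program lie outside $Q$, so it suffices to see that no checkpoint occurs strictly inside a move. Before $F_{r\gamma}$ is pushed the stacks are unchanged, so a checkpoint there would repeat the initial configuration, and the push would never happen. From that push until the last step of the move, either the left stack contains $F_{r\gamma}$ or the right stack has a state letter below its top. Neither is possible at a checkpoint, since state letters are negative and bit letters are not.

Along the trajectory, $x\in\mathbb D$ and $y\in\mathbb Z$, and $u_R$ becomes non-zero only when $x$ is an integer. All values are therefore multiples of $2^{-B}S^{-2}$, and the precision is $B+6\ell=O(m\log m)$. The coefficients of (5) are rationals of $O(B)$ bits.

For the halting signal in Corollary 1.2, note that $D_{\gamma'}-\gamma\kappa\ne F_{r0}$, because $D_{\gamma'}\ne F_{r\gamma}$. Hence the state letter of $r$ is pushed only when the stack program is entering $r$. ∎

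## B Proof of Theorem 2

The network below pushes only when $u=o>0$, so the standard and refresh conventions agree on its trajectories. Under both, a pop *returns* the entry it uncovers. Under the pointer convention, we regard the cells strictly below $o$ as the stack. A push then adds the common value of $u$ and $o$ to this stack, and a pop *returns* the entry it removes. For our network, this is the only difference between the conventions.

*1. Label machines.* A *label machine* has finitely many *stored labels*, finitely many *register labels*, and one further label $*$. Its state is a pair $(i,j)$, where $i$ is a stored or register label and $j$ is a stored label or $*$. Each pair is assigned one of the following instructions.

| Instruction | Effect | New pair |
|---|---|---|
| $\mathrm{Push}(e)$, $e$ stored | push $e$ on both stacks | $(e,e)$ |
| $\mathrm{Shift}$ | pop left, push $*$ on the right | (label returned, $*$) |
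| $\mathrm{Pop}(g)$, $g$ register | pop right | ($g$, label returned) |
| $\mathrm{Both}$ | pop both stacks | the two labels returned |

The instruction is $\mathrm{Both}$ if and only if $j=*$.

Consider a finite controller with three actions: push one bit on both stacks, pop the left stack, or pop the right stack. After a pop, its next state may depend on the bit returned. Such a controller can push on one stack alone, by pushing on both and popping the other. If pops return the entry uncovered, it reads the top bits by pushing on both stacks and popping both. If pops return the entry removed, it reads a top bit by popping it and pushing it back. A controller with $O(m)$ states therefore performs each move of the stack program in $O(1)$ actions, with intermediate states outside $Z$ and without emptying a stack.

A label machine implements this controller. Its stored labels are *data labels* $(r,\beta)$, which represent the bit $\beta$, and markers $z_r,z'_r$. Its register labels are $g_r,g'_r$. Here $r$ ranges over the controller states. The action of state $r$, with next state $r'$, is performed as follows.

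- To push $\beta$, use $\mathrm{Push}(e)$ with $e=(r',\beta)$. The pair $(e,e)$ stands for $r'$.
- To pop the right stack, use $\mathrm{Pop}(g_r)$. The pair $(g_r,j)$ stands for the state determined by $r$ and the bit of $j$.
- To pop the left stack when pops return the entry uncovered, use $\mathrm{Push}(z_r)$, $\mathrm{Shift}$, $\mathrm{Both}$. When pops return the entry removed, use $\mathrm{Push}(z'_r)$, $\mathrm{Push}(z_r)$, $\mathrm{Shift}$, $\mathrm{Both}$, $\mathrm{Both}$. In either case the left stack has lost one entry and the right stack has gained one marker. The pair is $(i,z_r)$, where $i$ is the data label that the pop should return. This determines $r'$. Remove the marker by $\mathrm{Pop}(g'_{r'})$. The pair $(g'_{r'},j)$ stands for $r'$.

In these routines, each pair with $j\ne*$ determines what is to be done next, so the assignment of instructions is consistent. Unused pairs receive arbitrary permitted instructions. The number of labels is $k=O(m)$.

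*2. Codes and speeds.* Choose $\nu_i\in\{0,\dots,k^4\}$ for each label so that the numbers $2\nu_j-\nu_i$ are distinct for distinct pairs. This is possible because a product of fewer than $k^4$ non-zero linear forms cannot vanish on the whole grid. Put $E=100k^4$, $M=(20E)!$ and $U=ME$. The *code* of the label $i$ is

$$\hat i=1+M\nu_i+\chi_iU\in[\chi_iU,(\chi_i+0.02)U],$$

where $\chi_i$ is $104$ for stored labels, $101$ for register labels, and $99$ for $*$.

The *speed* of the pair $(i,j)$ is $s=2\hat j-\hat i$. It lies in $[103.9U,107.1U]$ if $j\ne*$, and in $[93.9U,97.1U]$ if $j=*$. The speeds are distinct, because the terms $M(2\nu_j-\nu_i)$ are distinct and differ by less than $U$.

Each speed has the form $1+Mv$, and any two of these integers $v$ differ by less than $20E$. A prime dividing two speeds cannot divide $M$. It must therefore divide such a difference, and then it divides $M$ after all. So the speeds are pairwise coprime. This is Gödel's argument [8].

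Assign to each pair a *target* $\tau$ according to its instruction. The inequalities in the table follow from the ranges above.

| Instruction | $\tau$ | Size of $\tau$ | Size of $\tau-s$ |
|---|---|---|---|
| $\mathrm{Push}(e)$, or $\mathrm{Shift}$ with $e=*$ | $2s-\hat e$ | $>100U$ | $>-2U$ |
| $\mathrm{Pop}(g)$ | $\hat g$ | $>100U$ | $<-2U$ |
| $\mathrm{Both}$ | $1+90U$ | $<100U$ | $<-2U$ |

All targets lie in $[90U,116U]$. All codes, speeds and targets are $1$ modulo $4$. By the Chinese remainder theorem, there is an integer $C\ge1000U$ with $\log C=k^{O(1)}$ such that $4\mid C$ and $C\equiv\tau+\hat i\pmod s$ for every pair. Consequently, for every pair there is an integer $t_0\ge0$ with

$$C-\hat i-2s-\tau=4st_0.\tag{6}$$

*3. Update rules.* Choose a dyadic rational $\eta$ of $O(\log C)$ bits with $C+2U-1<1/\eta\le C+2U$. Introduce coordinates $a,b$ by

$$o_L=\tfrac\eta2(a-100U),\qquad o_R=1-\eta(C-b).$$

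In (1), take $b_L=1-\eta C/2$, $b_R=4-3\eta C+200\eta U$ and $\Lambda=4C$. Substitution shows that, before $\sigma$ is applied, the update is

$$(a,b)\mapsto(C+a-2b,\ C+2a-3b).\tag{7}$$

For integer coordinates, the left module pops exactly when the new $a$ is at most $100U$. The right module pops exactly when the new $b$ is at most $-2U$. A value of $b$ above $C$ is clipped to $C$.

All values computed below satisfy $a\le C+105U$ and $b\le C+212U$. Hence $o_L$ never saturates at $1$, and the arguments of $\sigma$ for both pop neurons are less than $2$. Since $\Lambda\eta>2$, both push neurons vanish if the old $b$ is less than $C$. If the old $b$ equals $C$, each push neuron takes the same value as its pop neuron.

Represent the pair $(i,j)$ by $(a,b)=(\hat i,2\hat j)$. Store a label $e$ in the left module as the value of $o_L$ at $a=\hat e$, and in the right module as the value of $o_R$ at $b=2\hat e$.

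*4. One instruction.* The map (7) acts by

$$(v,v+s)\mapsto(C-v-2s,\ C-v-3s),\qquad(v,v-s)\mapsto(C-v+2s,\ C-v+3s).$$

The starting point is $(\hat i,\hat i+s)$. By (6), its iterates at times $2t$ and $2t+1$ are

$$(\hat i+4ts,\ \hat i+4ts+s)\qquad\text{and}\qquad\big(\tau+4(t_0-t)s,\ \tau+4(t_0-t)s-s\big).$$

Up to time $2t_0$, both coordinates lie strictly between $100U$ and $C$, so there is no push, pop or clipping. Update $2t_0+1$ produces $(\tau,\tau-s)$, and the table of targets determines what follows.

- For $\mathrm{Both}$, both modules pop.
- For $\mathrm{Pop}(g)$, only the right module pops, and $a=\hat g$.
- Otherwise neither module pops. The next update produces $(C+\hat e,C+\hat e+s)$, which is clipped to $(C+\hat e,C)$. The following update produces $(\hat e,2\hat e)$ with the push neurons enabled. If $e$ is a stored label, it is pushed on both stacks. If $e=*$, then $\hat e<100U$ and $o_L=u_L=0$, so the left module pops while $*$ is pushed on the right.

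Each instruction is thus performed in at most $C$ steps, with precision $O(\log C)$. No module is pushed and popped in the same step.

*5. Conclusion.* Let $\mathcal C$ consist of the configurations with zero push neurons, with a pair that stands for a state in $Q$, and with stacks of data labels whose bits represent two tape strings. The decoder returns the corresponding description.

No point strictly inside an instruction represents a pair. Indeed, such a point either has $b-a<0$, or has $b-a=s$ and $a\ne\hat i$, and a speed determines its pair. The first return to $\mathcal C$ therefore occurs after exactly one transition of $\mathcal M$, within $O(C\log|\Gamma|)$ steps. ∎

## C Proof of Theorem 3

*(a)* A network with at most three neurons has at most one module. Restrict it to values in the finite set $V$, and let it stop if a value leaves $V$. Under each convention the result is a pushdown automaton with finitely many states and stack symbols. Whether it reaches a prescribed state and top symbol from a given configuration is decidable, by reduction to emptiness of a context-free language [12]. Turing completeness would therefore make the halting problem decidable.

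*(b)* We use the following bound [13, 14]. For a fixed number $e$ of real variables, $N$ polynomials of degree at most $D$ realize $O((ND)^e)$ sign vectors in $\{-,0,+\}^N$.

For $f:\{0,1\}^r\to\{0,1\}^r$, let $\mathcal M_f$ scan an input $vw$, with $|v|=|w|=r$, from left to right, overwriting it with zeros. At transition $2r$ it enters the state *yes* if $w=f(v)$, and the state *no* otherwise. It needs to remember only a prefix of $v$, or the unread suffix of $f(v)$, or a counter after a mismatch. So $O(2^r)$ states suffice, and we may take $2^r=\Theta(m)$. The two possible final descriptions $X_{\rm yes}$ and $X_{\rm no}$ do not depend on the input.

Given a simulation of $\mathcal M_f$, collect the following in a vector $\zeta$:

- the weights, biases and default values;
- the neuron values encoding the initial state, *yes* and *no*;
- the strings $h_j$ for these three states and for $0,1,\sharp,\bot$.

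There are $O(1)$ choices for the lengths of these strings, and $\zeta$ has $O(1)$ real coordinates. These data determine $f$. Indeed, the trajectory on input $vw$ meets $\rho(X_{\rm yes})$ or $\rho(X_{\rm no})$ within $T=2rd$ steps, and the one it meets first tells whether $w=f(v)$. There are $2^{r2^r}$ functions $f$. We bound their number in two ways.

*Precision.* Let $V=2^{-p}\mathbb Z\cap[0,1]$. Along trajectories of precision $p$, the updates are determined by the signs of

$$(W\mathbf x+\mathbf b)_i-a\qquad(\mathbf x\in V^n,\ a\in V,\ 1\le i\le n).$$

These are $2^{O(p)}$ linear polynomials in $\zeta$, so they have $2^{O(p)}$ sign vectors. Every other coordinate of $\zeta$ that is used lies in $V$, which gives $2^{O(p)}$ further choices. Hence $r2^r=O(p)$, that is, $p=\Omega(m\log m)$.

*Delay.* Fix an input. For each neuron and each of the first $T$ steps, specify whether the argument of $\sigma$ is at most $0$, strictly between $0$ and $1$, or at least $1$. There are $3^{nT}$ specifications. Each determines all stack operations, and makes every value a polynomial in $\zeta$ of degree at most $T+1$.

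Consider the polynomials that compare the arguments of $\sigma$ with $0$ and $1$, together with those that compare the resulting configurations entry by entry with $\rho(X_{\rm yes})$ and $\rho(X_{\rm no})$. Over all $4^r$ inputs and all specifications, there are $2^{O(T)}$ of them. Their signs determine, step by step, which specification is correct on each input and which final configuration is met first. They therefore determine $f$. By the sign bound, $r2^r=O(T)=O(rd)$, so $d=\Omega(m)$. ∎
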